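\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\SPO}{\texttt{SPO}}

\title{A Minimalist Proof of Convergence for\\ Self-Play Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a one-display proof of the main theorem of \citet{swamy2024}: if a learner with
regret bound $\Reg(T)$ is trained against its own iterates in a preference game, then its
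average iterate is a $2\Reg(T)/T$-approximate \textit{Minimax Winner}. The proof is
\textit{direct}: it uses no second player, induction, coupling, or theorem about games. It is
also \textit{lossless}: it covers every learner and policy class with the original constant,
and its only inequality is the assumed regret bound. The ingredients are classical, and our
contribution is to remove what surrounds them. The same calculation handles learners that draw
fresh randomness in each round, and it sharpens the fast rate for a clearly best policy to
$5\ln|\Pi|/T$.
\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF, \citealp{christiano2017}) trains a policy
from pairwise comparisons. When the comparisons contain cycles, there may be no best policy.
A natural target is then a \textit{Minimax Winner}, a mixture of policies that no opponent
beats on average \citep{kreweras1965,fishburn1984,dudik2015}. \citet{swamy2024} introduced
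Self-Play Preference Optimization (\SPO) to compute one. Their main result, Theorem~2.3 in
their paper, says that a single no-regret learner suffices.

Although that algorithm has one player, its analysis has two. The analysis introduces a second
copy of the learner, gives both copies the same initialization and random bits, and shows by
induction that they always agree. It then runs the two-player argument of Freund and Schapire
that turns regret into an equilibrium. Later arguments either keep the two-player route or
treat a particular update rule (Table~\ref{tab:proofs}).

Our proof rests on one observation: \textbf{\textit{each half of the duality gap is already the
learner's average loss function, up to sign.}} Since the learner itself pays nothing in
self-play, its regret bound controls that function at every point. Our contributions are the
following.

\medskip
\noindent\textbf{1. We prove the \SPO{} theorem from the definitions.} The proof of
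Theorem~\ref{thm:main} invokes no lemma and no outside result.

\medskip
\noindent\textbf{2. We specify which randomized learners are covered.} A regret bound that
holds on every run suffices, as does an expected bound with fresh randomness. An expected
bound on fixed loss sequences alone does not.

\medskip
\noindent\textbf{3. We shorten and sharpen the fast rate.} For a clearly best policy, we
replace the bound $(1+2|\Pi|\ln T)/(\Delta T)$ of \citet{swamy2024}, where $\Delta$ is a
preference margin, by $5\ln|\Pi|/T$.

\medskip
We do not claim a new idea for the first item. That a strategy ties with itself is classical,
\citet{wu2024} use this to analyze a single Hedge learner, and for finite games our gap
identity is implicit in \citet{lazarsfeld2025}. Compared with the proofs we know for arbitrary
learners, we remove whole steps. Compared with the folklore argument obtained by abstracting
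Hedge out of \citet{wu2024}, the saving is small: the averaging and doubling steps become one
equality. \textbf{Appendix~\ref{app:related} gives a fuller account of earlier work.}

\begin{table}[t]
\centering\small
\begin{tabular}{llcl}
\toprule
Analysis & Learner & Players & Route to the duality gap\\
\midrule
\citet{swamy2024} & Any & 2 & Coupled induction, two-player argument\\
\citet{lazarsfeld2025} & Any (finite games) & 2 & Equal iterates, two-player theorem\\
\citet{zhang2024} & Mirror descent & 1 & Split at an exact (regularized) equilibrium\\
\citet{wu2024} & Hedge & 1 & One-sided bound, then doubling\\
\midrule
Theorem~\ref{thm:main} & Any & 1 & One identity\\
\bottomrule
\end{tabular}
\caption{Convergence proofs for self-play and the steps that they take.}
\label{tab:proofs}
\end{table}

\section{Minimax Winners via Regret Alone}

We first fix notation and the solution concept, and then give the proof.

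\subsection{Preliminaries}

Let $\Pi$ be a nonempty policy class and $\Delta(\Pi)$ the set of probability distributions on
it. We identify a policy with its point mass. We assume the measurability needed for the
expectations below, but not that $\Pi$ is finite, convex or compact.

\medskip
\noindent\textbf{Preference Function.} We are given $\cP:\Pi\times\Pi\to[-1,1]$ with
$\cP(\pi,\pi')=-\cP(\pi',\pi)$. In RLHF, this is the expected signed outcome of comparing a
trajectory of $\pi$ with one of $\pi'$, possibly in a shared random context. For
$p,q\in\Delta(\Pi)$, let
\[
\cP(p,q)\triangleq\E_{\pi\sim p,\,\pi'\sim q}[\cP(\pi,\pi')],
\]
with independent draws. This extension is linear in each argument and anti-symmetric:
$\cP(p,q)=-\cP(q,p)$.

\subsection{A Brief Review of Minimax Winners}

A Minimax Winner is an equilibrium strategy of the zero-sum game with payoff $\cP$. As in
\citet[Appendix~C.2]{swamy2024}, we call $p$ an \textit{$\epsilon$-approximate Minimax Winner}
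if the pair $(p,p)$ has duality gap at most $\epsilon$:
\[
\Gap(p)\triangleq\sup_{q,q'\in\Delta(\Pi)}\big[\cP(q,p)-\cP(p,q')\big]\le\epsilon .
\]

\subsection{One Line is All You Need for Self-Play}

We make the same assumption on the learner as \citet[Definition~2.2]{swamy2024}.

\begin{definition}\label{def:regret}
An online algorithm $\cO$, with first iterate $p_1\in\Delta(\Pi)$ and updates
$p_{t+1}=\cO(\ell_{1:t})\in\Delta(\Pi)$, has \textit{regret bound} $\Reg(T)$ if, for every
sequence of losses $\ell_t(p)=\E_{\pi\sim p}[f_t(\pi)]$ with $f_t:\Pi\to[-1,1]$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(q)\big)\le\Reg(T)\qquad\text{for all }q\in\Delta(\Pi).
\end{equation}
It is \textit{no-regret} if $\Reg(T)/T\to0$.
\end{definition}

\SPO{} feeds the learner the losses $\ell_t\triangleq-\cP(\cdot,p_t)$. These have the required
form, with $f_t(\pi)=-\cP(\pi,p_t)$. Here are the theorem and its complete proof.

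\begin{theorem}[{\citealp[Theorem~2.3]{swamy2024}}]\label{thm:main}
If $\cO$ has regret bound $\Reg(T)$ and is run on the \SPO{} losses, then
$\bar p=\frac1T\sum_{t=1}^Tp_t$ satisfies $\Gap(\bar p)\le 2\Reg(T)/T$.
\end{theorem}

\begin{proof}
By anti-symmetry, $\ell_t=-\cP(\cdot,p_t)=\cP(p_t,\cdot)$, and in particular $\ell_t(p_t)=0$.
So for all $q,q'\in\Delta(\Pi)$, linearity and \eqref{eq:regret} give
\begin{equation}\label{eq:line}
\boxed{\;\cP(q,\bar p)-\cP(\bar p,q')
=-\frac1T\sum_{t=1}^T\ell_t(q)-\frac1T\sum_{t=1}^T\ell_t(q')
\le\frac{2\Reg(T)}{T}.\;}
\end{equation}
\end{proof}

The equality in \eqref{eq:line} holds for any sequence $p_1,\dots,p_T$, however it was
produced. Taking suprema over $q$ and $q'$ shows that nothing has been lost:
\begin{equation}\label{eq:exact}
\Gap(\bar p)=\frac{2R_T}{T},\qquad\text{where }\;
R_T\triangleq\sup_{q\in\Delta(\Pi)}\Big(-\sum_{t=1}^T\ell_t(q)\Big)
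\text{ is the realized regret.}
\end{equation}
The proof also does not presuppose that a Minimax Winner exists. Two questions remain about
how far it reaches. The full proofs of the answers are in Appendix~\ref{app:proofs}.

\medskip
\noindent\textbf{Q1: \textit{Without a coupling, what happens to randomized learners?}}
If \eqref{eq:regret} holds on every run, then so does Theorem~\ref{thm:main}, with the same
proof. Some learners, such as Follow the Perturbed Leader \citep{kalai2005}, instead bound
their expected regret on fixed loss sequences. This needs care, because $\ell_t$ depends on
the random choice made in round $t$ itself. It is enough to redraw the randomness in each
round.

\begin{corollary}\label{cor:random}
Let $p_t=\cO(\ell_{1:t-1};\omega_t)$ for independent seeds $\omega_1,\dots,\omega_T$. Suppose
that $\cO$ has expected regret at most $\Reg(T)$ on every fixed loss sequence. Then, on the
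\SPO{} losses, $\E[\Gap(\bar p)]\le2\Reg(T)/T$.
\end{corollary}

Some such condition is necessary. The learner of Example~\ref{ex:seed} reuses one seed. It has
expected regret $O(\sqrt T)$ on every fixed sequence, yet its gap in self-play tends to $2$.

\medskip
\noindent\textbf{Q2: \textit{Does the fast rate also become simpler?}}
It does. \citet[Corollary~2.5]{swamy2024} assume that some $\pi^\star$ beats every other policy
by more than $\Delta>0$, while $|\cP(\pi,\pi')|\le\Delta$ for all $\pi,\pi'\ne\pi^\star$.
We need only a consequence of this:
\begin{equation}\label{eq:dominant}
\cP(\pi^\star,\pi')\ge\cP(\pi,\pi')\qquad\text{for all }\pi,\pi'\in\Pi .
\end{equation}
Indeed, let $\pi\ne\pi^\star$. If $\pi'\ne\pi^\star$, then $\Delta$ lies between the two sides.
If $\pi'=\pi^\star$, then the left side is zero and the right side is negative.

\begin{corollary}\label{cor:fast}
Let $\Pi$ be finite and let \eqref{eq:dominant} hold. Run Hedge with learning rate $1$ on the
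\SPO{} losses, so that $p_1$ is uniform and $p_{t+1}(\pi)\propto p_t(\pi)e^{\cP(\pi,p_t)}$.
Then $\Gap(\bar p)\le5\ln|\Pi|/T$.
\end{corollary}

The original analysis uses the same learning rate and proceeds through the first-order
optimality conditions of the update. Its appendix also states a variant with a set of good
policies, which we do not treat.

\section{Discussion}

The \SPO{} theorem is the regret bound, read at two comparators. Its proof uses anti-symmetry,
linearity and the hypothesis, and we see no further step to remove. By \eqref{eq:exact}, any
better guarantee for the average iterate is equivalent to a better bound on the regret incurred
in self-play, as in Corollary~\ref{cor:fast}. Like the original theorem, our results concern
full feedback and do not address the last iterate.

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Regret and Dueling.} The passage from regret to approximate equilibrium is
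standard \citep{fs1999}, and \citet{dudik2015} apply it to preferences with two sparring
learners. The \SPO{} reduction, the statement of Theorem~\ref{thm:main}, and the observation
that anti-symmetry gives both players the same loss are in \citet{swamy2024}. They use that
observation to drive an induction, whereas we substitute it directly into the gap.

\medskip
\noindent\textbf{Symmetric Zero-Sum Games.} Solving a skew-symmetric game with one evolving
strategy, using $x^\top Ax=0$, goes back at least to \citet{brown1950}. \citet{gk1995} give a
randomized exponential-weights method of this kind, which is a precursor of
Corollary~\ref{cor:random}. The shortest treatment we know for arbitrary learners is that of
\citet[Section~2.2]{lazarsfeld2025}. They note that two identically initialized copies
coincide, write the total regret as $2\max_x\sum_t\langle x,Ax^t\rangle$, and invoke a
two-player proposition proved in their appendix. Together these steps contain \eqref{eq:exact}
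for finite games. Our proof needs neither the copies nor the proposition. \citet{wang2025}
likewise tracks the gap of symmetric fictitious play through the largest cumulative payoff.

\medskip
\noindent\textbf{Self-Play for Language Models.} The closest single-learner analysis is
\citet[Theorem~4.1]{wu2024}. It applies the Hedge bound of \citet{fs1999} with the learner as
its own opponent, uses the resulting tie to bound exploitability, and converts this into a
duality gap. Although it is stated for Hedge, the reasoning carries over to other learners, and
our proof should be seen as a compressed, algorithm-free form of it.
\citet[Theorem~3]{zhang2024} analyze mirror descent in a KL-regularized game by splitting the
gap at an exact equilibrium, and \citet{zhang2025} obtain an $O(1/T)$ rate with optimistic
updates. \citet[Proposition~B.1]{nan2026} use preference symmetry to bound half the gap of an
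average policy by their notion of average regularized regret.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:random}}

We use the standard device of passing to the mean iterate; compare \citet[Lemma~4.1]{cbl2006}.

\begin{proof}
Let $m_t=\E_{\omega_t}[\cO(\ell_{1:t-1};\omega_t)]\in\Delta(\Pi)$, a deterministic function of
$\ell_{1:t-1}$. Since losses are linear, the hypothesis says that
\[
\sum_{t=1}^T\big(\ell_t(m_t)-\ell_t(q)\big)\le\Reg(T)
\]
for every loss sequence and every $q$. This statement involves no randomness, so it holds for
whichever losses self-play produces. Hence $R_T\le\Reg(T)-\sum_t\ell_t(m_t)$ on every run.
The seed $\omega_t$ is independent of $\ell_{1:t-1}$, so
\[
\E[\ell_t(m_t)\mid\ell_{1:t-1}]=-\E[\cP(m_t,p_t)\mid\ell_{1:t-1}]=-\cP(m_t,m_t)=0 .
\]
Thus $\E[R_T]\le\Reg(T)$, and \eqref{eq:exact} gives the claim.
\end{proof}

\begin{example}\label{ex:seed}
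Let $\Pi=\{a,b\}$ with $\cP(a,b)=1$. The learner draws $U$ uniformly from $[0,1]$ and starts
with $p_1(a)=U$. If $\ell_1(b)=U$, it plays $b$ in all later rounds. Otherwise it runs Hedge
from round $2$, tuned to have regret $O(\sqrt T)$ \citep{fs1997}. On a fixed loss sequence the
first case has probability zero, so the expected regret is $O(\sqrt T)$. In self-play, however,
$\ell_1(b)=-\cP(b,p_1)=U$ on every run. Therefore
\[
\Gap(\bar p)\ge\cP(a,\bar p)-\cP(\bar p,a)=2\bar p(b)\ge2(1-1/T).
\]
Two copies that share $U$ produce the same run, so sharing randomness does not help. This
learner violates \eqref{eq:regret} on its own run, so it does not contradict
Theorem~\ref{thm:main}.
\end{example}

\subsection{Proof of Corollary~\ref{cor:fast}}

We combine \eqref{eq:exact} with the usual potential argument for Hedge when one expert is best
in every round \citep{fs1997}.

\begin{proof}
Let $g_t=\cP(\pi^\star,p_t)$ and $x_t(\pi)=g_t-\cP(\pi,p_t)$. By \eqref{eq:dominant}, we have
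$x_t(\pi)\in[0,2]$ and $R_T=\sum_tg_t$. Since $\cP(p_t,p_t)=0$, we also have
$\E_{\pi\sim p_t}[x_t(\pi)]=g_t$. The inequality $e^{-x}\le1-2x/5$ holds at $x=0$ and $x=2$,
and hence on $[0,2]$ by convexity. The update rule now gives
\[
\frac{p_t(\pi^\star)}{p_{t+1}(\pi^\star)}
=\E_{\pi\sim p_t}\big[e^{-x_t(\pi)}\big]\le1-\tfrac25g_t\le e^{-2g_t/5}.
\]
Multiplying over $t\le T$ yields
$1/|\Pi|\le p_1(\pi^\star)/p_{T+1}(\pi^\star)\le e^{-2R_T/5}$. So $R_T\le\frac52\ln|\Pi|$,
and \eqref{eq:exact} gives the claim.
\end{proof}

\end{document}
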